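# Stochastic Multi-armed Bandits with Adversarial Corruptions and Bounded Memory: The Optimal Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed stochastic bandits with adversarial corruptions when the learner keeps only $M$ bits between rounds. Without corruption, polylogarithmic memory suffices for near-optimal regret. With unlimited memory, a corruption budget $C$ adds only $O(C)$ to the regret. We first show that these guarantees cannot be combined against the standard adaptive adversary. We then give an algorithm that matches our lower bound up to logarithmic factors, for every memory size above $O(\log^2T)$ bits. When $C$ is known, the minimax regret over $T$ rounds is
$$\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{KT}+C+\min\big\{KC/M,\ \sqrt{KT}\,(C/M)^{1/4}\big\}\Big\}\Big).$$
When $C$ is unknown, we determine the whole trade-off between regret with and without corruption. In particular, an algorithm with near-optimal gap-dependent regret must pay about $K/M$ per unit of corruption, and this price is attainable. Against an oblivious adversary, the price disappears.

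## 1 Introduction

In the multi-armed bandit (MAB) problem, a learner repeatedly chooses one of $K$ arms and sees only the reward of that arm. Two difficulties arise in large applications such as recommendation and advertising. The number of arms may be too large to keep statistics for each of them, and the feedback may be manipulated, for example by fraudulent clicks.

Each difficulty is well understood in isolation. In the (i) *bounded-memory setting*, a few words of memory give near-optimal stochastic regret [1, 10]. In the (ii) *corrupted setting*, an adversary with budget $C$ adds only $O(C)$ to the regret, even if $C$ is unknown [11, 19]. The two solutions work in opposite ways. A small-memory learner examines a few arms at a time. A robust learner spreads the pulls of every arm over the whole horizon, so that the adversary cannot tell when to attack, and it stores statistics for all arms.

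This paper asks how much memory robustness requires. We have three objectives: (i) a lower bound for arbitrary $M$-bit algorithms; (ii) a matching algorithm; (iii) the cost of not knowing $C$.

### 1.1 Problem Setting

Let $2\le K\le T$ and $M\ge1$. Before round $t$, the learner holds a state $X_t\in\{0,1\}^M$, with $X_1$ fixed. Each round $t=1,\dots,T$ proceeds as follows.

- A vector $r^S(t)\in[0,1]^K$ is drawn, independently of the past, from a fixed unknown distribution with mean $(\mu_1,\dots,\mu_K)$.
- The adversary sees $r^S(t)$ and all earlier pulls and rewards. It chooses $r(t)\in[0,1]^K$, possibly at random.
- The learner draws fresh randomness $\omega_t$ and pulls an arm $i(t)$, which is a function of $(t,X_t,\omega_t)$. It computes $X_{t+1}$ from $(t,X_t,\omega_t,r_{i(t)}(t))$.

The state may encode anything, and computation is unrestricted. The adversary knows the algorithm but does not see its state. We call this adversary *adaptive*. It is *oblivious* if its choices do not depend on the learner's pulls.

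For a set $I$ of rounds, let
$$C(I)=\sum_{t\in I}\|r(t)-r^S(t)\|_\infty .$$
The adversary has *budget* $C\in[0,T]$ if $C([T])\le C$ almost surely. Fix an optimal arm $i^*$ and let $\Delta_i=\mu_{i^*}-\mu_i$. The regret is $R_T=\sum_t\Delta_{i(t)}$. Sums of $1/\Delta_i$ range over arms with $\Delta_i>0$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log T$.

Our bounds are stated in terms of
$$\Phi(B)=\min\left\{\frac{KC}{M},\ \Big(\frac{K^2T^2C}{MB}\Big)^{1/3}\right\},\qquad \Phi(0)=\frac{KC}{M}. \tag{1}$$
Here $B$ is the regret that the learner is willing to spend on an easy, uncorrupted instance.

### 1.2 Related Work

**Stochastic bandits with corruption.** Lykouris et al. [12] introduce the model and use random subsampling to dilute corruption. Gupta et al. [7] avoid permanent elimination and obtain regret $\widetilde O(\sum_i1/\Delta_i)+O(KC)$. Tsallis-INF [19] reduces the second term to $O(C)$ in expectation. Liu et al. [11] obtain $\widetilde O(K/\Delta_{\min})+O(VC)$ with high probability for $V$ cooperating agents, where $\Delta_{\min}$ is the smallest positive gap. Zhong et al. [18] use randomized elimination in stages of equal length for best-arm identification. All of these algorithms use $\Omega(K)$ memory in total.

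We use the subsampling of [12] and the equal-length stages of [18]. We also use two devices of [11]: dividing the arms into groups that share an empirically best arm, and fixing epoch lengths by giving unused probability to good arms.

**Bandits with bounded memory.** Near-optimal stochastic regret is possible with a constant number of words or stored arms [1, 10]. Huang et al. [9] study memory together with batching. Assadi and Wang [2] use multi-level tournaments, among other methods, to find a good arm in little space, and our algorithm also runs tournaments.

For adversarial rewards and polylogarithmic memory, Braverman et al. [4] obtain regret $\widetilde O(KT^{2/3})$, and Brukhim et al. [5] obtain $\widetilde O(K^{1/3}T^{2/3})$. Xing et al. [17] continue this line. These works fix the rewards in advance, so in our model they apply to oblivious adversaries.

**Adaptive adversaries and memory.** Srinivas et al. [15] study memory bounds for prediction with $K$ experts. Peng and Rubinstein [13] show that roughly $\sqrt K$ memory is necessary and sufficient for sublinear regret against an adaptive adversary. Woodruff et al. [16] give related deterministic and randomized bounds. These results concern full feedback and arbitrary losses. Their randomized algorithms conceal the state using differential privacy, following [8]. Our algorithm also conceals its state, but under bandit feedback the concealment itself costs regret.

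One step of our lower bound is an information inequality of the kind Shamir [14] uses for the hide-and-seek problem. We prove the version that we need.

### 1.3 Contributions

- We prove that an $M$-bit algorithm with regret at most $B$ on easy uncorrupted instances suffers regret $\Omega(\min\{T,\sqrt{KT}+C+\Phi(B)\})$ under corruption (Theorem 1). To our knowledge, this is the first lower bound relating memory to corruption in stochastic bandits.
- We give an algorithm that does not know $C$ and matches this bound for every $B\in[K,T]$ (Theorem 2). With $B=0$, its regret is $\widetilde O(\sum_i1/\Delta_i+C+KC/M)$. Against an oblivious adversary, it achieves $\widetilde O(\sum_i1/\Delta_i+C)$ with $O(\log^2T)$ bits.
- We deduce the minimax regret for known $C$, which has four regimes. We also show that not knowing $C$ has a polynomial cost (Theorem 3). With unlimited memory there is no such cost.

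## 2 Lower Bound

Call an instance *easy* if its arms are independent Bernoulli variables with means in $\{0,1/2\}$. On such instances, $\sum_i1/\Delta_i\le2K$.

**Theorem 1 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Suppose that an $M$-bit algorithm has expected regret at most $B$ on every easy instance without corruption. Then, for every $C\in[0,T]$, there are an instance and an adaptive adversary with budget $C$ such that*
$$\mathbb E[R_T]\ge c\,\min\big\{T,\ \sqrt{KT}+C+\Phi(B)\big\}.$$

**Remark 1.** In the hard instance, a random half of the arms have mean zero. The others have mean $1/2$, except for one with mean $1/2+\varepsilon$. The adversary cuts time into windows. Once the best arm has been pulled in a window, the adversary removes its advantage until that window ends.

The memory bound is used twice. First, each window supplies at most one informative sample of the best arm and passes on only $M$ bits. Finding that arm therefore takes about $K/(M\varepsilon^2)$ windows. Second, the learner could exhaust the adversary by pulling many different arms in each window. But it cannot remember which arms have mean zero, so each distinct arm beyond the first $O(M)$ costs constant regret. The proof is in Appendix C.

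## 3 Our Algorithm

Let $L=\lceil\log_2T\rceil$. We assume that $K$ is a power of two. This is arranged by giving some arms a second name, which at most doubles $K$ and $\sum_i1/\Delta_i$. Afterwards, $K\le2^L\le2T$.

The algorithm takes a group size $m\le K$, also a power of two, and a parameter $B\in[0,T]$. The arms are divided into $V=K/m=2^d$ groups, placed at the leaves of a complete binary tree. Leaves have height $0$.

The algorithm runs in epochs. Throughout an epoch it holds one arm $a$, called the *anchor*. To *test* a set of arms at rate $p$ means that, in each round, every arm of the set is the one selected with probability $p$. With the remaining probability, the learner pulls $a$ and ignores the reward. A selected arm with observed reward $r$ scores a *success* with probability $r$. After $\ell$ rounds, its estimate is
$$\hat\mu_i=\frac{\text{number of successes of arm } i}{p\ell}.$$

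> **Algorithm 1: Robust Bandits with Bounded Memory**
>
> 1. Identify the arms with the field $\mathbb F_K$ and draw a uniformly random affine bijection $\varphi$. Order the arms by $\varphi$, using a fixed order on $\mathbb F_K$, and give $m$ consecutive arms to each leaf.
> 2. Draw the anchor $a$ uniformly from $[K]$.
> 3. For $\tau=1,2,\dots$, stopping after round $T$:
>    - Set $n=2^\tau$, $N=Vn$ and $q=\min\{1,B/N\}$.
>    - **Step 1: Tournaments.** For $k=0,\dots,d$, set $f_k=\text{Play}(\text{root},k)$. If $B=0$, use only $k=0$.
>    - **Step 2: Anchor update.** Replace $a$ by $\text{Open}(\{f_k\}_k,N)$.

> **Algorithm 2: Play$(u,k)$, for a node $u$ of height $h$**
>
> 1. If $h=0$, let $S$ be the group at $u$. Otherwise, toss a fresh fair coin to order the children of $u$, call $\text{Play}(\cdot,k)$ on them in that order, and let $S$ be the set of returned arms.
> 2. If $h\ge k$, return $\text{Open}(S,2^hn)$. This is an *open match*.
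> 3. If $h<k$, let $U$ be the $2^km$ arms below the height-$k$ ancestor of $u$. Test $U$ at rate $q/|U|$ for $L2^hn$ rounds, keeping counts only for $S$. Return an arm of $S$ with the largest count. This is a *hidden match*.

> **Algorithm 3: Open$(S,\ell)$**
>
> 1. Set $\mathcal A=S\cup\{a\}$.
> 2. For stages $j=1,\dots,L$, set $p_j=36L\,4^j/\ell$.
>    - If $p_j|\mathcal A|\le1$, test $\mathcal A$ at rate $p_j$ for $\ell$ rounds. Using only this stage's estimates, remove each arm $i$ with $\hat\mu_i<\max_{i'\in\mathcal A}\hat\mu_{i'}-2\cdot2^{-j}$.
>    - Otherwise the stage is *idle*: pull $a$ for $\ell$ rounds.
> 3. Return a uniformly random arm of $\mathcal A\setminus\{a\}$, or $a$ if this set is empty.

We call the arm returned by a match its *winner*. We now explain the three main ingredients.

**Random groups.** Only one group needs counters at any time. The random bijection spreads nearly optimal arms across the tree. A subtree that contains $i^*$ and receives a given share of the time then contains, in expectation, at most that share of $\sum_i1/\Delta_i$.

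**Open matches.** An early stage makes few tests but lasts as long as a late stage. Shifting its estimates by $\rho$ therefore costs the adversary about $\rho\ell$. Poor arms leave early, so open matches are cheap. Their weakness is that the pulls reveal which group is being examined. The adversary can spend its whole budget on the group containing $i^*$, which amplifies corruption by $V$.

**Hidden matches.** Strictly below a node of height $k$, every match has the same distribution of pulls. Most observations are discarded, and the adversary cannot tell which ones are kept. The amplification falls from $V$ to $V/2^k$, while the sampling error grows like $2^{k/2}$. The best $k$ depends on $C$, so the algorithm tries every $k$ and compares the winners in Step 2.

**Remark 2.** Sibling subtrees have the same shape. The sequence of match heights, and the start and end times of all matches and stages, are therefore deterministic. The coins only decide which node occupies which interval.

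## 4 Regret and Memory Analysis

**Theorem 2 (Upper bound).** *There is an absolute constant $c_0$ such that, for every $M\ge c_0L^2$ and $B\in[0,T]$, Algorithm 1 with a suitable $m$ uses at most $M$ bits. Without knowing $C$, it satisfies*
$$\mathbb E[R_T]=\widetilde O\Big(\min\Big\{\sqrt{KT},\ \sum_i\frac1{\Delta_i}\Big\}+B+C+\Phi(B)\Big)$$
*against every adaptive adversary with budget $C$. Against an oblivious adversary, the term $\Phi(B)$ can be omitted.*

**Remark 3.** For $B\ge K$, the algorithm has regret $\widetilde O(B)$ on easy uncorrupted instances. Theorem 1 shows that, under this constraint, the remaining terms cannot be improved in the worst case, apart from logarithmic factors and the trivial bound $T$.

**Proof Sketch.** Fix a threshold $\gamma\ge1/T$, used only in the analysis. Define
$$H(S)=\sum_{i\in S:\,\Delta_i>\gamma}\frac1{\Delta_i},\qquad H=H([K]),\qquad \Delta(S)=\min_{i\in S}\Delta_i .$$
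The *cost* of round $t$ is $\mathbb E[\Delta_{i(t)}\mid X_t]$. A *stretch* is a hidden match or a non-idle stage of an open match. The first lemma controls all estimates.

**Lemma 1.** *Let $\mathcal E$ be the event that, for every completed stretch $I$ and every arm $i$ tested in it at a rate $p$ with $p|I|\ge4L$,*
$$|\hat\mu_i-\mu_i|\le6\sqrt{\frac{L}{p|I|}}+\frac{C(I)}{|I|}.$$
*Then $\mathbb P(\mathcal E)\ge1-1/T$.*

An open match may eliminate its best arm, but the resulting loss is proportional to the corruption.

**Lemma 2.** *Consider a call $\mathrm{Open}(S,\ell)$ occupying the rounds $I$. Suppose that its completed stages satisfy the bounds in $\mathcal E$.*

*(i) Its total cost is at most $L\ell(\gamma+2\Delta_a)+4L\,C(I)+O(L^3)H(S\setminus\{a\})$.*

*(ii) If it is completed, the gap of its winner, averaged over the final draw, is at most*
$$\Big(1+\frac1L\Big)\Delta(S)+\gamma+\frac{4C(I)+O(L^2)H(S\setminus\{a\})}{\ell}.$$

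We then follow the matches on the path from $i^*$ to the root.

**Lemma 3.** *Fix a completed epoch and a tournament $k$. Let $I_h$ be the rounds of the match at the height-$h$ node above $i^*$. Then $\mathbb E[C(I_h)]\le2^{h-k}C$ for $0\le h\le d$. For an oblivious adversary, $\mathbb E[C(I_h)]\le2^{h-d}C$.*

**Lemma 4.** *Let $a'$ be the anchor returned by a completed epoch with parameter $N$. For every tournament $k$ run in that epoch,*
$$N\,\mathbb E[\Delta_{a'}]=\widetilde O\Big(\gamma T+H+\frac{VC}{2^k}+\mathbb I\{k>0\}\,T\sqrt{\frac{2^kK}{B}}\Big).$$
*For an oblivious adversary, $N\,\mathbb E[\Delta_{a'}]=\widetilde O(\gamma T+H+C)$.*

The next epoch lasts $\widetilde O(N)$ rounds, so Lemma 4 bounds the regret due to its anchor. Taking $k=0$ gives the first branch of (1). Balancing the last two terms gives the second. Full proofs are in Appendices D and E.

## 5 Discussion

### 5.1 Known versus Unknown Corruption

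**Theorem 3.** *Let $M\ge c_0L^2$. In each case below, the best worst-case expected regret against adaptive adversaries with budget $C$ is $\widetilde\Theta(\min\{T,\sqrt{KT}+C+G\})$.*

1. *Among all $M$-bit algorithms, which may know $C$, we have $G=\min\{KC/M,\ \sqrt{KT}(C/M)^{1/4}\}$.*
2. *Among those with uncorrupted regret $\widetilde O(\sqrt{KT})$, we have $G=\min\{KC/M,\ \sqrt{KT}(C/M)^{1/3}\}$.*
3. *Among those with uncorrupted regret $\widetilde O(\sum_i1/\Delta_i)$, we have $G=KC/M$.*

*In each of cases 2 and 3, one algorithm attains the bound for all $C$ simultaneously.*

For $M\le K$ and $T\ge K^2/M$, case 1 has the following regimes.

| Corruption budget | Minimax regret, up to logarithms |
|---|---|
| $C\le M\sqrt{T/K}$ | $\sqrt{KT}$ |
| $M\sqrt{T/K}\le C\le M(T/K)^{2/3}$ | $KC/M$ |
| $M(T/K)^{2/3}\le C\le (KT)^{2/3}/M^{1/3}$ | $\sqrt{KT}\,(C/M)^{1/4}$ |
| $(KT)^{2/3}/M^{1/3}\le C\le T$ | $C$ |

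For example, take $T=K^3$, $C=K^2$ and $M=\Theta(\log^2T)$. Up to logarithms, the three cases give regret $K^{5/2}$, $K^{8/3}$ and $K^3$. Unlimited memory gives $K^2$.

### 5.2 Oblivious Adversary versus Adaptive Adversary

With unlimited memory, both adversaries lead to minimax regret $\widetilde\Theta(\sqrt{KT}+C)$. With bounded memory, Theorems 1 and 2 separate them polynomially. Guarantees for fixed reward sequences, such as those in [4, 5, 17], therefore cannot determine the rate in the standard corruption model.

Conversely, any $\widetilde O(\sqrt{KT})$ guarantee for fixed sequences implies $\widetilde O(\sqrt{KT}+C)$ against an oblivious adversary. Our contribution in that case is the gap-dependent bound.

### 5.3 Open Questions

We have not optimized logarithmic factors, and our upper bound needs $\Omega(\log^2T)$ bits. The corruption term is optimal in the worst case over instances, and a characterization for each profile of gaps remains open.

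One can also let the adversary read $X_t$. The adaptive analysis of tournament $k=0$ uses no secrecy, so the bound $\widetilde O(\sqrt{KT}+C+KC/M)$ still holds. By Theorem 3, it is optimal for $C\le M(T/K)^{2/3}$. We do not know the minimax regret against this stronger adversary for larger $C$.

## A Concentration inequalities and known bounds

**Lemma 5 (Freedman [6]).** *Let $\xi_1,\dots,\xi_\ell$ be martingale differences with $|\xi_t|\le b$, whose conditional variances sum to at most $v$ almost surely. For every $x>0$,*
$$\mathbb P\Big(\Big|\sum_t\xi_t\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$

**Lemma 6 (Auer et al. [3], Section 5).** *For $2\le K\le T$, every algorithm has expected regret $\Omega(\sqrt{KT})$ on some uncorrupted Bernoulli instance.*

We also use Pinsker's inequality, $\mathrm{TV}^2\le\mathrm{KL}/2$, with divergences measured in nats.

## B Notations

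| Symbol | Meaning |
|---|---|
| $m,\ V=2^d$ | Group size and number of groups, with $mV=K$ and $d\le L$ |
| $n,\ N=Vn$ | Stage lengths of an open match at a leaf and of the anchor update |
| $a,\ q$ | Anchor, and total testing probability in a hidden match |
| $k$ | Index of a tournament, whose matches below height $k$ are hidden |
| $C(I)$ | Corruption during the rounds $I$ |
| $\Delta(S)$ | Smallest gap in $S$ |
| $H(S)$ | Sum of $1/\Delta_i$ over arms of $S$ with $\Delta_i>\gamma$ |

## C Lower Bound: proof of Theorem 1

### C.1 Preliminaries: instances and adversary

Lemma 6 gives the bound $\Omega(\sqrt{KT})$. For the bound $\Omega(C)$, give one of arms $1,2$ the constant reward $C/T$ and give every other arm reward zero. The adversary sets all rewards to zero, at total cost $C$. The learner behaves identically in the two instances, so its expected regret is at least $C/2$ in one of them.

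Let $\Psi=\min\{T,\Phi(B)\}$ and $\kappa=2^{-12}$. It remains to prove a bound of $\Omega(\Psi)$. By the two bounds above, we may assume that
$$\kappa\Psi\ge\max\{\sqrt{KT},\,2C\}. \tag{2}$$
Since $\Psi\le KC/M$, this implies $C>0$ and $M\le K$. Set
$$\varepsilon=\frac{\kappa\Psi}{T},\qquad W=\Big\lfloor\frac{K}{768M\varepsilon^2}\Big\rfloor .$$
Because $\varepsilon\le\kappa$ and $M\le K$, we have $W\ge1$, and hence $W\ge K/(1536M\varepsilon^2)$. By (2), $W\le K/\varepsilon^2\le T$. Divide the rounds into $W$ consecutive windows, each of length at most $2T/W$. Let $Y_w$ be the learner's state at the start of window $w$, and let $Y_{W+1}$ be its final state.

**Setting.** Draw $Z\in\{0,1\}^K$ and $i\in[K]$ uniformly and independently. In the *null instance*, the arms are independent Bernoulli variables, arm $j$ has mean $Z_j/2$, and there is no corruption. The *planted instance* is the same, except that arm $i$ has mean $1/2+\varepsilon$ if $Z_i=1$.

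**Adversary.** If $Z_i=0$, the adversary does nothing. Otherwise, it acts in the rounds of each window that come strictly after the first pull of $i$ in that window. In such a round, it changes a reward $1$ on arm $i$ to $0$ with probability $\varepsilon/(1/2+\varepsilon)$. The resulting reward is a fresh fair bit, and the expected corruption in that round is $\varepsilon$. We impose the budget in Step 4.

Write $\mathbb P_0$ and $\mathbb P_1$ for the null and planted laws, including the draw of $(Z,i)$.

### C.2 Lower-bounding $\mathbb E[R_T]$

**Step 1: few distinct arms are pulled in a window.** Let $D_w$ be the number of distinct arms pulled in window $w$. Let $F_w$ be the number of these with $Z_j=0$, and put
$$Q_w=(3/2)^{D_w-F_w}(1/2)^{F_w}.$$

For each $x\in\{0,1\}^M$, let $Q_w^x$ be the value obtained by running window $w$ of the null instance from state $x$. All these runs use the same $Z$ and the same fresh randomness.

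For fixed $x$, the observations depend on $Z$ only through arms already pulled in this window. Whenever a new arm $j$ is pulled, $Z_j$ is therefore conditionally a fair bit. The product is multiplied by $3/2$ or $1/2$ with equal probability, so $\mathbb E_0[Q_w^x]=1$.

The actual starting state may depend on $Z$, but always $Q_w\le\sum_xQ_w^x$. Thus $\mathbb E_0[Q_w]\le2^M$, and Jensen's inequality gives $\mathbb E_0[\log_2Q_w]\le M$. Since $\log_2(3/2)\ge1/2$,
$$\mathbb E_0[D_w]\le3\,\mathbb E_0[F_w]+2M .$$

The null instance is easy. Unless $Z=0$, its regret is at least $\frac12\sum_wF_w$. Therefore $\sum_w\mathbb E_0[F_w]\le2B+WK2^{-K}\le2B+W/2$, and
$$\sum_w\mathbb E_0[D_w]\le6B+4MW. \tag{3}$$

**Step 2: the states reveal little about the planted arm.** Fix $Z$. Let $P^0$ be the law of $(Y_1,\dots,Y_{W+1})$ in the null instance, and let $P^j$ be its law when arm $j$ is planted. Both are Markov chains, because the adversary restarts in every window. If $Z_j=0$, they are equal.

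Fix a window and a starting state $x$. For each arm with $Z_j=1$, draw in advance the reward of its first pull in the window, and encode it as $\sigma_j\in\{-1,1\}$. Under the null, these signs are independent and uniform. Planting $j$ multiplies their joint law by $1+2\varepsilon\sigma_j$. The law of all later observed rewards is unchanged.

The likelihood ratio of the next state $Y'$ is consequently $1+z_j$, where
$$z_j=2\varepsilon\,\mathbb E_0[\sigma_j\mid Y'].$$
Expectations here, and in the next two displays, are conditional on $Z$ and $x$. We have $\mathbb E_0[z_j]=0$ and $|z_j|\le1/2$. Using $-\ln(1+z)\le-z+z^2$ for $z\ge-1/2$,
$$\mathrm{KL}\big(P^0(\cdot\mid x)\,\|\,P^j(\cdot\mid x)\big)\le\mathbb E_0[z_j^2]\le8\varepsilon^2\,\mathrm I(\sigma_j;Y').$$
Here $\mathrm I$ is mutual information under the null. The last step applies Pinsker's inequality to the conditional law of $\sigma_j$ given $Y'$. Since the signs are independent,
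$$\sum_{j:Z_j=1}\mathrm I(\sigma_j;Y')\le\mathrm I(\sigma;Y')\le M\ln2 .$$

The chain rule for $\mathrm{KL}(P^0\|P^j)$ averages $x$ under $P^0$, which does not depend on $j$. Hence $\sum_j\mathrm{KL}(P^0\|P^j)\le6W\varepsilon^2M$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_j\mathrm{TV}(P^0,P^j)\le\sqrt{\frac{3W\varepsilon^2M}{K}}\le\frac1{16}. \tag{4}$$

**Step 3: the planted arm is pulled in few windows.** Let $\eta_w$ be the probability that $i$ is pulled in window $w$, given $(Z,i,Y_w)$. This is the same function of $(Z,i,Y_w)$ in both instances, because the two runs of a window agree until the first pull of $i$.

Set $u=(6B+4MW)/K$. Under the null, $i$ is independent of $Z$ and of the run, so (3) gives $\mathbb E_0[\sum_w\eta_w]\le u$. Markov's inequality and (4) imply
$$\mathbb P_1\Big(\sum_w\eta_w>16u\Big)\le\frac1{16}+\frac1{16}=\frac18. \tag{5}$$

Call window $w$ *early* if $\sum_{w'\le w}\eta_{w'}\le16u$. This is determined at the start of the window. Let $\Lambda$ be the total length of the early windows in which $i$ is pulled. Conditioning at the start of each window gives $\mathbb E_1[\Lambda]\le(2T/W)\cdot16u$. Therefore
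$$\varepsilon\,\mathbb E_1[\Lambda]\le32\varepsilon T\Big(\frac{6B}{KW}+\frac{4M}{K}\Big)\le32\Big(\frac{9216\,\varepsilon^3TBM}{K^2}+\frac{4\varepsilon TM}{K}\Big).$$
By (1), $\varepsilon^3TBM/K^2\le\kappa^3C$ and $\varepsilon TM/K\le\kappa C$. It follows that
$$\varepsilon\,\mathbb E_1[\Lambda]\le32(9216\kappa^3+4\kappa)C\le160\kappa C\le\frac{C}{16}. \tag{6}$$

**Step 4: impose the budget.** The expected corruption in early windows is at most $\varepsilon\,\mathbb E_1[\Lambda]$. By (6), this corruption exceeds $C$ with probability at most $1/16$. By (2) and (6), $\mathbb E_1[\Lambda]\le T/32$, so $\mathbb P_1(\Lambda>T/2)\le1/16$.

Together with (5), this shows that, with probability at least $\frac12-\frac18-\frac1{16}-\frac1{16}=\frac14$, all of the following hold:

- $Z_i=1$;
- every window is early;
- the total corruption is at most $C$;
- arm $i$ is pulled at most $T/2$ times.

On this event, $R_T\ge\varepsilon T/2$. Now let the adversary skip any change that would exceed its budget. The run is unchanged on this event. Hence some fixed $(Z,i)$ gives $\mathbb E[R_T]\ge\varepsilon T/8=\kappa\Psi/8$ against an adversary with budget $C$. ∎

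## D Algorithm Properties: proof of Lemmas 1–4

### D.1 Proof of Lemma 1

Fix an interval $I$ of the deterministic schedule and condition on everything before it. This determines the tested set and the rate $p$. Fix a tested arm $i$ with $s=p|I|\ge4L$. Let $y_t$ indicate a success of $i$ in round $t$, and define
$$\xi_t=\big(y_t-p\,r_i(t)\big)+p\big(r_i^S(t)-\mu_i\big).$$

The adversary acts before the learner's draw. The first bracket therefore has mean zero given the past, $r^S(t)$ and $r(t)$. The second has mean zero given the past. So the $\xi_t$ are martingale differences with $|\xi_t|\le2$ and conditional variance at most $p+p^2\le2p$.

Apply Lemma 5 with $v=2s$ and $x=6\sqrt{sL}\le3s$. It gives $|\sum_t\xi_t|\le6\sqrt{sL}$, except with probability $2e^{-4.5L}\le2T^{-6}$. The required estimate follows from
$$\hat\mu_i-\mu_i=\frac1s\sum_{t\in I}\xi_t+\frac1{|I|}\sum_{t\in I}\big(r_i(t)-r_i^S(t)\big).$$
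There are at most $T$ intervals and $2T$ arms. The total failure probability is at most $4T^{-4}\le1/T$. ∎

### D.2 Proof of Lemma 2

Let $\mathcal A_j$ be the active set at the start of stage $j$. Let $\rho_j$ be the corruption in that stage divided by $\ell$. In a completed non-idle stage, every estimate has error at most $2^{-j}+\rho_j$. Once a stage is idle, all later stages are idle, because $p_j$ increases and $\mathcal A$ stays fixed.

Consider a completed non-idle stage. The arm with the largest estimate always survives. If a best arm of $\mathcal A_j$ is removed, the largest estimate exceeds its estimate by more than $2\cdot2^{-j}$. In either case,
$$\Delta(\mathcal A_{j+1})\le\Delta(\mathcal A_j)+2\rho_j.$$
Moreover, every survivor has gap at most $\Delta(\mathcal A_j)+4\cdot2^{-j}+2\rho_j$.

Put $g=\Delta(S\cup\{a\})+2C(I)/\ell$. For every stage $j$ up to and including the first idle one, these two facts give
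$$\Delta(\mathcal A_j)\le g,\qquad \Delta_i\le g+8\cdot2^{-j}\quad\text{for all } i\in\mathcal A_j. \tag{7}$$
For $j=1$, the second inequality holds because gaps are at most one.

Suppose $\Delta_i>\gamma$, and let $\theta=1/(L+1)$. The AM–GM inequality gives $8\cdot2^{-j}\le\theta\Delta_i+16\cdot4^{-j}/(\theta\Delta_i)$. Substitute this into (7), rearrange, and use $(L+1)^2/L\le4L$. Including the case $\Delta_i\le\gamma$, we obtain
$$\Delta_i\le\gamma+\Big(1+\frac1L\Big)g+64L\,4^{-j}H(\{i\})\quad\text{for all } i\in\mathcal A_j. \tag{8}$$

*Proof of (i).* Apply (8) to the tested arms other than $a$, and use $g\le\Delta_a+2C(I)/\ell$. Since $\ell p_j4^{-j}=36L$, each non-idle stage costs at most
$$\ell(\gamma+2\Delta_a)+4C(I)+64\cdot36\,L^2H(S\setminus\{a\}).$$
An idle stage costs at most $\ell\Delta_a$. Sum over the $L$ stages. The same bounds hold if the horizon ends during the match.

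*Proof of (ii).* A completed match has $\ell\le T$, so $p_L>1$ and some stage is idle. Let $j$ be the first such stage. Then $\mathcal A_j$ is the final active set. If $\mathcal A_j=\{a\}$, the winner has gap at most $g$ by (7). Otherwise,
$$4^{-j}<\frac{36L|\mathcal A_j|}{\ell}\le\frac{72L\,|\mathcal A_j\setminus\{a\}|}{\ell}.$$
Average (8) over $\mathcal A_j\setminus\{a\}\subseteq S\setminus\{a\}$. In both cases, the claim follows from $g\le\Delta(S)+2C(I)/\ell$. ∎

### D.3 Proof of Lemma 3

Let $u_h$ be the height-$h$ node above $i^*$. For $h\ge k$, the first claim follows from $C(I_h)\le C$.

Suppose $h<k$. Condition on everything up to the call $\text{Play}(u_k,k)$, and let $J$ be the rounds occupied by its two recursive calls. The ordering coins at $u_k$ and its descendants are fresh, so we may regard them as drawn at this moment.

In every round of $J$, the learner tests the same set $U$ at the same rate, and otherwise pulls the same anchor. The coins affect which counts are stored, but they do not affect these pulls. The pulls, rewards and corruptions during $J$ are therefore jointly independent of the coins.

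By Remark 2, the height-$h$ matches in $J$ occupy $2^{k-h}$ fixed disjoint intervals. The coins at $u_k,\dots,u_{h+1}$ place the match at $u_h$ uniformly among them. Thus
$$\mathbb E[C(I_h)]\le2^{h-k}\,\mathbb E[C(J)]\le2^{h-k}C.$$

For an oblivious adversary, all corruptions are independent of $\varphi$ and of all the coins. The interval $I_h$ is uniform among the $2^{d-h}$ height-$h$ intervals of the tournament. This proves the second claim. ∎

### D.4 Proof of Lemma 4

Fix $k$. For $0\le h\le d$, let $x_h$ be the expected gap of the winner at $u_h$. Set $x_{-1}=0$ and $x_{d+1}=\mathbb E[\Delta_{a'}]$.

The set $S$ at $u_0$ contains $i^*$. The set at $u_h$ contains the winner at $u_{h-1}$, and the set in Step 2 contains the winner at $u_d$. So the match defining $x_h$ has $\mathbb E[\Delta(S)]\le x_{h-1}$. Its estimates violate the bounds in $\mathcal E$ with probability at most $1/T$, which adds at most $\gamma$ to $x_h$.

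**Case 1: an open match at $u_h$.** Every arm of $S\setminus\{a\}$ lies below $u_h$. For $i\ne i^*$, the pair $(\varphi(i),\varphi(i^*))$ is uniform over pairs of distinct field elements. Arm $i$ therefore lies below $u_h$ with probability $(2^hm-1)/(K-1)\le2^h/V$. Hence
$$\mathbb E[H(S\setminus\{a\})]\le2^hH/V .$$
The stage length is $\ell=2^hN/V$, so Lemmas 2(ii) and 3 give
$$x_h\le\Big(1+\frac1L\Big)x_{h-1}+O\Big(\gamma+\frac{L^2H}{N}+\frac{VC}{2^kN}\Big). \tag{9}$$
The same inequality holds for $h=d+1$, because Step 2 has $\ell=N$ and $2^k\le V$.

**Case 2: a hidden match at $u_h$.** All matches below $u_h$ are also hidden, so $S\subseteq U$. The testing rate satisfies
$$p|I_h|=\frac{qL2^hn}{2^km}\ge\frac{qLN}{2^kK}.$$
On $\mathcal E$, the winner has gap at most
$$\Delta(S)+12\sqrt{\frac{2^kK}{qN}}+\frac{2C(I_h)}{2^hn}.$$
If $p|I_h|<4L$, this bound exceeds one and holds trivially. By Lemma 3,
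$$x_h\le x_{h-1}+O\Big(\gamma+\sqrt{\frac{2^kK}{qN}}+\frac{VC}{2^kN}\Big). \tag{10}$$

**Combining the cases.** There are $d+2\le L+2$ steps, and $(1+1/L)^{L+2}=O(1)$. Hidden matches occur only for $k>0$. The epoch is completed, so $N\le T$ and, when $B>0$,
$$N/q=\max\{N,\,N^2/B\}\le T^2/B .$$
Iterating (9) and (10) and multiplying by $N$ proves the first claim.

For an oblivious adversary, take $k=0$. The second part of Lemma 3 replaces $VC/2^k$ by $C$ in (9). ∎

## E Regret and Memory: proof of Theorem 2

### E.1 Memory analysis

The schedule is a function of the round number. The algorithm stores:

- the two coefficients of $\varphi$, the anchor, and at most $d+1$ tournament winners;
- one coin and at most one waiting winner for each level of the recursion;
- names and integer counters for the $O(m+L)$ arms being compared in the current match.

The set $U$ is determined by $\varphi$ and the current node, so it is not stored. The total is at most $c_1(m+L)L$ bits, for an absolute constant $c_1$.

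Take $c_0=4c_1$, and let $m$ be the largest power of two not exceeding $\min\{K,\,M/(2c_1L)\}$. The algorithm then uses at most $M$ bits, and
$$V=1\quad\text{or}\quad V=O(LK/M). \tag{11}$$

### E.2 Choice of the tournament

If $B=0$, take $k=0$ in Lemma 4. Otherwise, put $\alpha=T\sqrt{K/B}$ and $\beta=VC$. The last two terms of that lemma are $\beta2^{-k}+\mathbb I\{k>0\}\alpha2^{k/2}$.

**Case 1: $\beta\le\alpha$.** Taking $k=0$ gives $\beta=\min\{\beta,(\alpha^2\beta)^{1/3}\}$.

**Case 2: $\beta>\alpha$.** Here $(\alpha^2\beta)^{1/3}<\beta$. Take the largest $k\in\{0,\dots,d\}$ with $2^k\le(\beta/\alpha)^{2/3}$. Then $\alpha2^{k/2}\le(\alpha^2\beta)^{1/3}$. If $k=d$, we have $\beta2^{-k}=C$. If $k<d$, we have $\beta2^{-k}\le2(\alpha^2\beta)^{1/3}$.

Since $\alpha^2\beta=T^2KVC/B$, Lemma 4 and (11) give, for every completed epoch,
$$N\,\mathbb E[\Delta_{a'}]=\widetilde O\big(\gamma T+H+C+\Phi(B)\big). \tag{12}$$
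For an oblivious adversary, (12) holds without $\Phi(B)$.

### E.3 Proof of regret bound

The expected regret equals the expected total cost. The complement of $\mathcal E$ contributes at most one.

Let $N_\tau$, $a_\tau$ and $C_\tau$ be the parameter, anchor and corruption of epoch $\tau$. At most $L+1$ epochs are started, and each has $N_\tau\le4T$. A tournament spends $LN_\tau$ rounds at each height, so an epoch is scheduled for $O(L^3N_\tau)$ rounds.

A round of a hidden match costs at most $\Delta_{a_\tau}+q$, and $qN_\tau\le B$. Each arm other than the anchor takes part in at most $(d+1)^2+1$ open matches per epoch. By Lemma 2(i), the cost of epoch $\tau$ on $\mathcal E$ is therefore
$$O\big(L^3(\gamma N_\tau+N_\tau\Delta_{a_\tau}+B)+L\,C_\tau+L^5H\big).$$

For $\tau\ge2$, we have $N_\tau=2N_{\tau-1}$, so (12) bounds $N_\tau\mathbb E[\Delta_{a_\tau}]$. The first anchor is uniform, and $\Delta_i\le1/\Delta_i$ for positive gaps. Thus $\mathbb E[\Delta_{a_1}]\le\gamma+H/K$. Since $N_1\le2K$, this gives $N_1\mathbb E[\Delta_{a_1}]=O(\gamma T+H)$.

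Summing over epochs,
$$\mathbb E[R_T]=\widetilde O\big(\gamma T+H+B+C+\Phi(B)\big),$$
without $\Phi(B)$ for an oblivious adversary.

The choice $\gamma=\sqrt{K/T}$ gives $\gamma T+H\le2\sqrt{KT}$. The choice $\gamma=1/T$ gives $\gamma T+H\le2\sum_i1/\Delta_i$, unless every arm is optimal, in which case the regret is zero. ∎

## F Discussion: proof of Theorem 3

Every algorithm has regret at most $T$, which accounts for the outer minimum in each upper bound.

*Case 1.* Let $B_*=(K^2T^2C/M)^{1/4}=\sqrt{KT}(C/M)^{1/4}$. If $KC/M\le B_*$, apply Theorem 2 with $B=0$. Otherwise, either $B_*>T$ and the trivial bound suffices, or we take $B=B_*$, for which $\Phi(B)\le B_*$.

For the lower bound, let $R$ be an algorithm's worst-case expected regret at budget $C$. The adversary may do nothing, so Theorem 1 applies with $B=R$. It gives $R=\Omega(\sqrt{KT}+C)$ and
$$R\ge c\min\big\{T,\ KC/M,\ (B_*^4/R)^{1/3}\big\}.$$
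Hence $R=\Omega(\min\{T,KC/M,B_*\})$.

*Case 2.* Apply Theorem 2 with $B=\sqrt{KT}$, and Theorem 1 with $B=\widetilde O(\sqrt{KT})$. At $B=\sqrt{KT}$, the second branch of (1) equals $\sqrt{KT}(C/M)^{1/3}$.

*Case 3.* The upper bound is Theorem 2 with $B=0$. An algorithm in this class has regret $\widetilde O(K)$ on easy instances, so Theorem 1 applies with $B=\widetilde O(K)$. At $B=K$, the second branch of (1) is $(T^2\cdot KC/M)^{1/3}\ge\min\{T,KC/M\}$, which gives the lower bound. ∎
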